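# A Short Analysis of SPALS: Khatri-Rao Leverage Scores One Mode at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPALS algorithm of Cheng, Peng, Perros and Liu accelerates tensor CP decomposition by sampling rows of a Khatri-Rao product. Its analysis has two main results: a product bound on the leverage scores of that matrix, and an approximation guarantee for each sampled step. We give short, self-contained proofs of both. The product bound follows from one pointwise inequality, applied first to a column of an array and then to its rows, with no matrix factorization and no Kronecker product. The approximation guarantee follows from Pythagoras' theorem and elementary scalar inequalities, with no appeal to a matrix multiplication or concentration theorem. The argument also lowers the number of samples from $O(R^2\log n/\epsilon^2)$ to $O(R\log n/\epsilon)$ without changing the algorithm.

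## 1 Introduction

The CP decomposition approximates a tensor by a sum of $R$ rank-one terms. It is usually fitted by alternating least squares (ALS), which updates one factor matrix at a time. Each update is a regression problem whose design matrix is the Khatri-Rao product (KRP) of the other factors. For an $n\times n\times n$ tensor this matrix has $n^2$ rows, so one would like to read only a few of them.

Cheng, Peng, Perros and Liu [3] showed how to choose these rows. Their main structural result (Theorem 3.2 of [3]) bounds each leverage score of a KRP by a product of scores of its factors. Their main algorithmic result (Theorem 4.1 of [3]) states that $\Theta(R^2\log n/\epsilon^2)$ sampled rows reproduce an ALS step up to additive error $\epsilon\|\mathcal T\|^2$. This note reproves both, under the same theorem numbers. Its contributions are the following:

1. We prove the Khatri-Rao bound in one line from the Cauchy–Schwarz description of leverage scores. Earlier proofs pass through the scores of the Kronecker product. Here the formula for those scores is a by-product.

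2. We prove the approximation guarantee from first principles, including the high-probability estimate.

3. The proof shows that $O(R\log(e/\delta)/\epsilon)$ samples suffice for failure probability $\delta$. It needs no assumption on the ranks of the factors, and it applies to tensors of higher order.

Section 2 fixes notation. Section 3 proves the leverage score bound, and Section 4 proves the approximation guarantee. Section 5 compares the proofs with earlier ones and credits their ingredients. Section 6 closes with two examples.

## 2 Notation and Background

We write $\|\cdot\|$ for the entrywise Euclidean norm of a vector, matrix or tensor, and $\mathbf e_i$ for a standard basis vector. For a matrix $\mathbf M$, its column space is $\operatorname{col}(\mathbf M)$, and $\mathbf P_{\mathbf M}=\mathbf M(\mathbf M^\top\mathbf M)^{+}\mathbf M^\top$ is the orthogonal projector onto that space. The superscript $+$ denotes the pseudoinverse.

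**Khatri-Rao Product** For $\mathbf A\in\mathbb R^{I\times R}$ and $\mathbf B\in\mathbb R^{J\times R}$, the matrix $\mathbf X=\mathbf A\odot\mathbf B\in\mathbb R^{IJ\times R}$ has entry $A_{ir}B_{jr}$ in row $(i,j)$ and column $r$. We index rows by pairs, so their order plays no role.

**Tensor Matricization** For a nonzero tensor $\mathcal T\in\mathbb R^{I\times J\times K}$, let $\mathbf y_{ij}=(\mathcal T_{ijk})_{k=1}^K$. Let $\mathbf Y\in\mathbb R^{IJ\times K}$ have rows $\mathbf y_{ij}^\top$, and put $n=\max(I,J,K)$.

**Alternating Least Squares** For $\mathbf C\in\mathbb R^{K\times R}$, the tensor $[\![\mathbf A,\mathbf B,\mathbf C]\!]$ has entries $\sum_r A_{ir}B_{jr}C_{kr}$. Write $\mathbf P=\mathbf P_{\mathbf X}$. By Pythagoras' theorem,

$$
\|\mathcal T-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|^2=\|\mathbf Y-\mathbf X\mathbf C^\top\|^2=\|\mathbf Y-\mathbf P\mathbf Y\|^2+\|\mathbf X\mathbf C^\top-\mathbf P\mathbf Y\|^2. \tag{1}
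$$

An ALS step returns $\mathbf C_{opt}^\top=(\mathbf X^\top\mathbf X)^+\mathbf X^\top\mathbf Y$, for which the last term vanishes.

## 3 Leverage Score Estimation for the Khatri-Rao Product

We first recall that a leverage score is the best constant in a pointwise inequality. We then apply that inequality once in each mode.

### 3.1 Leverage Scores as Pointwise Bounds

**Definition 3.1** (Leverage Score). *The leverage score of row $i$ of $\mathbf M$ is $\tau_i^{\mathbf M}=\|\mathbf P_{\mathbf M}\mathbf e_i\|^2$.*

This is the usual squared norm of row $i$ in an orthonormal basis of $\operatorname{col}(\mathbf M)$, so the scores sum to $\operatorname{rank}(\mathbf M)$. For $\mathbf f\in\operatorname{col}(\mathbf M)$ we have $f_i=\langle\mathbf P_{\mathbf M}\mathbf e_i,\mathbf f\rangle$, and Cauchy–Schwarz gives

$$
f_i^2\le\tau_i^{\mathbf M}\sum_u f_u^2\qquad\text{for all }\mathbf f\in\operatorname{col}(\mathbf M). \tag{2}
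$$

Equality holds at $\mathbf f=\mathbf P_{\mathbf M}\mathbf e_i$. Hence $\tau_i^{\mathbf M}$ is the *least* nonnegative constant for which (2) holds.

### 3.2 The Product Bound

**Theorem 3.2** (Khatri-Rao Bound). *For all $\mathbf A\in\mathbb R^{I\times R}$, all $\mathbf B\in\mathbb R^{J\times R}$ and all $i,j$,*

$$
\tau_{ij}^{\mathbf A\odot\mathbf B}\le\tau_i^{\mathbf A}\,\tau_j^{\mathbf B}.
$$

*Proof.* An element of $\operatorname{col}(\mathbf A\odot\mathbf B)$ is an array $F_{uv}=\sum_r c_rA_{ur}B_{vr}$. Its columns lie in $\operatorname{col}(\mathbf A)$ and its rows lie in $\operatorname{col}(\mathbf B)$. Apply (2) to column $j$, and then to every row:

$$
F_{ij}^2\;\le\;\tau_i^{\mathbf A}\sum_uF_{uj}^2\;\le\;\tau_i^{\mathbf A}\tau_j^{\mathbf B}\sum_{u,v}F_{uv}^2. \tag{3}
$$

The least nonnegative constant in such an inequality is $\tau_{ij}^{\mathbf A\odot\mathbf B}$. $\square$

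Since $\odot$ is associative, induction gives the bound for any number of factors.

**Theorem 3.3.** *For matrices $\mathbf A^{(1)},\dots,\mathbf A^{(d)}$ with $R$ columns each,*

$$
\tau_{i_1,\dots,i_d}^{\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(d)}}\le\prod_{k=1}^d\tau_{i_k}^{\mathbf A^{(k)}}.
$$

## 4 Analysis of Sampled Alternating Least Squares

We recall the SPALS step, prove its guarantee, and record what the same arguments give in related settings.

### 4.1 The Sampled Step

Fix $\beta\in(0,1)$. SPALS draws $m$ independent pairs $(i_t,j_t)$ from the distribution

$$
p_{ij}=(1-\beta)\frac{\tau_i^{\mathbf A}\tau_j^{\mathbf B}}{R^2}+\beta\frac{\|\mathbf y_{ij}\|^2}{\|\mathcal T\|^2}. \tag{4}
$$

Let $\mathbf S$ be the sample-and-rescale matrix, whose row $t$ is $\mathbf e_{i_tj_t}^\top/\sqrt{mp_{i_tj_t}}$. The algorithm computes the small Gram matrix exactly and samples only the product $\mathbf X^\top\mathbf Y$:

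$$
\overline{\mathbf C}^\top=(\mathbf X^\top\mathbf X)^+\,\mathbf X^\top\mathbf S^\top\mathbf S\mathbf Y. \tag{5}
$$

We use only that $p$ is a probability distribution bounded below by the right side of (4). This covers rank-deficient factors, for which one normalizes by $\operatorname{rank}(\mathbf A)\operatorname{rank}(\mathbf B)$ in place of $R^2$. If a factor is zero, then $\overline{\mathbf C}=\mathbf C_{opt}=0$ under any sampling rule.

### 4.2 Approximation Guarantee

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1]$ and $b=\min(\beta,1-\beta)$. For any $\mathbf A$ and $\mathbf B$, if*

$$
m\ge\frac{8R}{b\,\epsilon}\ln\frac e\delta,
$$

*then with probability at least $1-\delta$,*

$$
\|\mathcal T-[\![\mathbf A,\mathbf B,\overline{\mathbf C}]\!]\|^2<\|\mathcal T-[\![\mathbf A,\mathbf B,\mathbf C_{opt}]\!]\|^2+\epsilon\|\mathcal T\|^2.
$$

The statement in [3] treats $\beta$ as a constant and leaves the success probability implicit. Since $R/\epsilon\le R^2/\epsilon^2$, taking $\delta=n^{-c}$ recovers it with probability $1-n^{-c}$ for any fixed $c>0$.

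*Proof.* Scale so that $\|\mathcal T\|=1$, and write $\tau_{ij}=\tau_{ij}^{\mathbf X}$ and $L=R/b$.

*Step 1: the excess error is the squared error of a sample mean.* For $(i,j)$ drawn from $p$, let

$$
\mathbf W=\frac{(\mathbf P\mathbf e_{ij})\,\mathbf y_{ij}^\top}{p_{ij}},\qquad\text{so that}\qquad\|\mathbf W\|=\frac{\sqrt{\tau_{ij}}\,\|\mathbf y_{ij}\|}{p_{ij}}.
$$

We have $\mathbb E\mathbf W=\mathbf P\mathbf Y$, because $p_{ij}=0$ forces $\mathbf y_{ij}=0$. By (5), $\mathbf X\overline{\mathbf C}^\top=\mathbf P\mathbf S^\top\mathbf S\mathbf Y$ is the average of $m$ independent copies $\mathbf W_t$ of $\mathbf W$. By (1), the squared error of $\overline{\mathbf C}$ exceeds that of $\mathbf C_{opt}$ by exactly

$$
\Delta=\Big\|\frac1m\sum_{t=1}^m(\mathbf W_t-\mathbb E\mathbf W)\Big\|^2.
$$

*Step 2: the size of one sample.* Theorem 3.2 and the AM–GM inequality give

$$
p_{ij}\ge b\Big(\frac{\tau_{ij}}{R^2}+\|\mathbf y_{ij}\|^2\Big)\ge\frac2L\sqrt{\tau_{ij}}\,\|\mathbf y_{ij}\|.
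$$

In particular $p_{ij}\ge b\|\mathbf y_{ij}\|^2$. Therefore

$$
\|\mathbf W\|\le\frac L2,\qquad\mathbb E\|\mathbf W\|^2=\sum_{p_{ij}>0}\frac{\tau_{ij}\|\mathbf y_{ij}\|^2}{p_{ij}}\le\frac1b\sum_{i,j}\tau_{ij}\le L. \tag{6}
$$

*Step 3: adding the samples.* Put $\lambda=\sqrt\epsilon/(4L)$ and $\mathbf Z_t=\lambda(\mathbf W_t-\mathbb E\mathbf W)$. These matrices are independent with mean zero. By (6), they satisfy $\|\mathbf Z_t\|\le\lambda L\le\frac14$ and $\mathbb E\|\mathbf Z_t\|^2\le\lambda^2L$.

Let $\phi(\mathbf M)=\sqrt{1+\|\mathbf M\|^2}$. For a fixed matrix $\mathbf M$, the tangent bound $\sqrt{a^2+h}\le a+h/(2a)$ at $a=\phi(\mathbf M)$ gives

$$
\phi(\mathbf M+\mathbf Z_t)\le\phi(\mathbf M)+w,\qquad w=\frac{\langle\mathbf M,\mathbf Z_t\rangle+\frac12\|\mathbf Z_t\|^2}{\phi(\mathbf M)}.
$$

Since $\phi(\mathbf M)\ge\max(1,\|\mathbf M\|)$, we have $\mathbb Ew\le\frac12\lambda^2L$ and $|w|\le\frac98\|\mathbf Z_t\|\le1$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we obtain

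$$
\mathbb Ee^w\le1+\Big(\frac12+\frac{81}{64}\Big)\lambda^2L\le e^{2\lambda^2L}.
$$

Apply this conditionally on $\mathbf M=\mathbf Z_1+\dots+\mathbf Z_{t-1}$, for $t=1,\dots,m$. As $\phi(0)=1$,

$$
\mathbb E\,e^{\|\mathbf Z_1+\dots+\mathbf Z_m\|}\le\mathbb E\,e^{\phi(\mathbf Z_1+\dots+\mathbf Z_m)}\le e^{1+2m\lambda^2L}. \tag{7}
$$

The event $\Delta\ge\epsilon$ is the event $\|\sum_t\mathbf Z_t\|\ge m\lambda\sqrt\epsilon$. By Markov's inequality, its probability is at most

$$
\exp\big(1+2m\lambda^2L-m\lambda\sqrt\epsilon\big)=\exp\Big(1-\frac{m\epsilon}{8L}\Big)\le\delta.\qquad\square
$$

### 4.3 Extensions to Other Tensor Problems

**Higher-Order Tensors** Suppose $d\ge2$ factors are held fixed, and replace the first term of (4) by $(1-\beta)R^{-d}\prod_k\tau_{i_k}^{\mathbf A^{(k)}}$. By Theorem 3.3, Step 2 holds with $L=R^{d/2}/b$. The other steps are unchanged, so $m\ge8R^{d/2}\ln(e/\delta)/(b\epsilon)$ samples suffice.

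**Kronecker Products** Tucker models lead to the Kronecker product instead of the KRP. The exact formula of [3] for its scores also follows from (3).

**Theorem 4.2.** *For any two real matrices, $\tau_{ij}^{\mathbf A\otimes\mathbf B}=\tau_i^{\mathbf A}\tau_j^{\mathbf B}$.*

*Proof.* The elements of $\operatorname{col}(\mathbf A\otimes\mathbf B)$ are the arrays $\mathbf F=\mathbf A\mathbf G\mathbf B^\top$. Their columns lie in $\operatorname{col}(\mathbf A)$ and their rows in $\operatorname{col}(\mathbf B)$, so (3) holds. The array $\mathbf F=(\mathbf P_{\mathbf A}\mathbf e_i)(\mathbf P_{\mathbf B}\mathbf e_j)^\top$ has this form and satisfies $F_{ij}=\|\mathbf F\|^2=\tau_i^{\mathbf A}\tau_j^{\mathbf B}$. Hence the constant cannot be lowered. $\square$

## 5 Related Works

Theorems 3.2, 3.3 and 4.2, the algorithm, and the original form of Theorem 4.1 are due to Cheng et al. [3]. Their proof of the Khatri-Rao bound takes three singular value decompositions, uses mixed-product identities, and compares two projectors. Battaglino, Ballard and Kolda [1, Lemmas 3 and 4] argue in the same way with three QR factorizations.

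The shortest form of that argument known to us has three parts: the KRP is a column submatrix of the Kronecker product, leverage scores grow with the column space, and the scores of a Kronecker product multiply. The last part is proved by constructing an orthonormal basis of the product space. See [9] for a survey of this approach to sampling. The argument is already short, but (3) replaces all three parts by two uses of one inequality.

The characterization (2) is standard. Applying an inequality one variable at a time is also a classical device in approximation theory, where leverage scores appear as reciprocals of Christoffel functions. The closest instance we know is the treatment of Nikol'skii-type inequalities on tensor product spaces by Dai and Temlyakov [4, Section 3]. Our proof applies that device to the KRP.

For Theorem 4.1, Cheng et al. invoke an approximate matrix multiplication bound and a further lemma from their supplement. Our comparison rests on their main text, as the supplement was not available to us. The estimator of Step 1 and its variance calculation go back to Drineas, Kannan and Mahoney [5]. Their bounded-difference method, applied to the first bound in (6), needs a martingale concentration inequality and gives $O(R^2\log(e/\delta)/\epsilon)$ samples. Step 2 follows Hsu [6], who bounds the samples from a two-term mixture by AM–GM and then applies a matrix Bernstein inequality.

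Because (1) involves only a Euclidean norm, matrix concentration is unnecessary here. Inequality (7) is a Bernstein bound in Hilbert space, known in sharper form from Pinelis [10], and we claim no novelty for it. Step 3 follows his method of tracking a smooth substitute for the norm. With the familiar smoothing $\sqrt{1+\|\cdot\|^2}$, a tangent bound takes the place of his derivative estimates for $\cosh\|\cdot\|$.

Later algorithms sample the whole regression problem, using either product scores [7] or accurate scores of the KRP itself [8, 2]. They achieve relative error, which is a stronger type of guarantee than the additive one considered here. For SPALS with $d$ fixed factors, Larsen and Kolda [7] anticipate a bound of $O(R^d\log n/\epsilon^2)$ samples. Section 4.3 gives $O(R^{d/2}\log n/\epsilon)$, which we have not seen stated for this algorithm.

## 6 Discussion

The proof separates the roles of the two terms in (4). The data term alone controls the variance. Steps 1 and 2 give $\mathbb E\Delta\le R\|\mathcal T\|^2/(bm)$ without using Theorem 3.2, and this rate is sharp for fixed $\beta$. To see this, let $\mathbf A=\mathbf B$ be the first $R$ columns of an identity matrix, let $K=1$, and let $\mathcal T_{rr1}=R^{-1/2}$ for $r\le R$, with all other entries zero. Then $\tau_{rr}=1$ and $p_{rr}\le1/R$, so $\mathbb E\Delta=(\mathbb E\|\mathbf W\|^2-1)/m\ge(R-1)/m$.

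The leverage term prevents rare, very large samples, and the logarithmic dependence on $1/\delta$ fails without it. Take $\beta=1$, $R=K=1$, $\mathbf A=\mathbf B=\mathbf e_1\in\mathbb R^2$ and $m\ge1/\epsilon$. Put $q=1/(4m^2\epsilon)$, and let the only nonzero entries be $\mathcal T_{111}=\sqrt q$ and $\mathcal T_{221}=\sqrt{1-q}$. The pair $(1,1)$ is drawn at least once with probability $1-(1-q)^m\ge1/(8m\epsilon)$. In that event $\overline C\ge2\sqrt\epsilon$, while $C_{opt}\le\sqrt\epsilon/2$, so $\Delta>\epsilon$. The role of the Khatri-Rao bound is thus to turn a guarantee in expectation into one with an exponential tail.
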